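\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\Repair}{\textnormal{\textsc{Repair}}}

\title{Sampling by Repair: Correcting a Weak Sampler with Few Calls
to a Normalized Interpolating Energy Model}
\author{Claude}
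\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interpolating energy-based model assigns an energy to every noise level between noise and data, and is deployed together with a cheap but inaccurate sampler, the draft. We ask how many calls to the model are needed to correct the draft, when the energies are normalized at every level and draft computations are not counted. Our algorithm finds and repairs the draft's errors by bisection over noise levels.
For strings of $N$ symbols and an exact model, it samples exactly with $O(1+\sqrt{N\Lambda})$ expected calls. Here $\Lambda$ is the draft's cumulative squared Hellinger error, which is at most its KL divergence. This rate is optimal for $\Lambda$ between a large constant and $N$.
For the Gaussian interpolant of a target in the unit ball, and a model of inverse-polynomial accuracy, it samples the $\sigma$-smoothed target to total variation error $\e$ with $O((1+\sqrt V)\log^3(1/\sigma\e))$ expected calls in every dimension. Here $V$ is a known bound on the variation of the draft's denoising error. For a Gaussian draft of total variance at most one, $V$ can be taken proportional to the KL divergence between target and draft. This divergence then replaces the dimension in the $\sqrt d$ cost of score-based sampling.
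Finally, we construct Gaussian interpolants and drafts for which $O(\log^2 d)$ calls suffice. On these, any sampler that uses scores at all levels but energies only at the data level needs $\Omega(d^{1/3}/\log d)$ calls, if it must tolerate some inverse-polynomial model error.
\end{abstract}

\section{Introduction}

A generative policy must produce an action for a context it has never seen, and its latency is dominated by evaluations of a large network. Two kinds of network are in common use. A diffusion policy~\cite{chi} outputs the score of the noised action distribution. An energy-based model (EBM)~\cite{florence} outputs a scalar log-density, from which the score follows by differentiation. The EBM thus returns one more number per evaluation. What that number is worth is a long-standing question~\cite{salimans,du}.

Singh, Tu, and Sindhwani~\cite{singh} give the question a concrete form. Their policy is a pair: an \emph{interpolating EBM}, which models the energy at every noise level, and a small flow that follows the same interpolation. The flow supplies negative samples during training, but is too weak to act alone. At inference time the two models are combined in a stochastic differential equation that calls the EBM at every step and uses only its gradient. The number of steps is tuned by hand. One would hope for more: a better flow should leave less work for the EBM, and energy values should reveal where that work is needed.

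We show that both hopes are justified when the energies are normalized. One energy value determines the target probability of a whole partial trajectory, so it can check a long stretch of the weak sampler's output. The difficulty is what to do when the check fails. Discarding the stretch can take exponentially many retries, and patching it naively biases the output. Our algorithm patches it without bias. We call the weak sampler the \emph{draft}, and we count only calls to the large model. Our contributions are the following:
\begin{itemize}
\item \textbf{An exact sampler that pays only for the draft's errors:} With exact energies, our sampler is exact. Its expected number of energy comparisons and single-step corrections is at most a constant times one plus the sum of the draft's total variation errors over dyadic ranges of noise levels (Theorem~\ref{thm:main}). It needs no density ratio bound and is not told where the errors are.
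\item \textbf{The optimal rate for finite alphabets:} For strings of length $N$, exact sampling takes $O(1+\sqrt{N\Lambda})$ expected calls, where $\Lambda$ is the draft's cumulative squared Hellinger error. For $\Lambda$ between a large constant and $N$, no algorithm does better in the worst case, even with constant error (Theorem~\ref{thm:finite}).
\item \textbf{A dimension-free rate for Gaussian interpolants:} For bounded actions and an inverse-polynomially accurate model, $\tilde O(1+\sqrt V)$ calls sample the smoothed target, where $V$ bounds the variation of the draft's denoising error (Theorem~\ref{thm:gauss}). For Gaussian or log-concave drafts $q$ of the same scale as the target $p$, this is $\tilde O(1+\sqrt{\KL(p\|q)})$. The target may be arbitrarily multi-modal.
\item \textbf{Intermediate energies can be exponentially more useful than scores:} There are Gaussian interpolants and drafts for which $O(\log^2d)$ calls suffice. A diffusion model and an ordinary EBM, used together with the same draft, need $\Omega(d^{1/3}/\log d)$ calls at every inverse-polynomial accuracy (Theorem~\ref{thm:sep}).
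\end{itemize}

\section{Related work}

\paragraph{Correcting a Sampler with Energies.}
Time-indexed energies are used for Metropolis corrections~\cite{du} and for particle methods~\cite{phillips}; see~\cite{wen,jeon} for recent correction schemes. Rohatgi et al.~\cite{rohatgi}, building on Sinclair and Jerrum~\cite{sinclair}, and Golowich et al.~\cite{golowich} prove non-asymptotic guarantees for backtracking and for sequential Monte Carlo. Their algorithms tolerate much larger errors in the energies than ours. However, they call the model at each of the $N$ steps, and their cost depends on one-step density ratios.

\paragraph{Speculative Sampling.}
Speculative decoding~\cite{leviathan,chen}, block verification~\cite{sun}, and their diffusion analogues~\cite{debortoli,hu} correct a draft exactly. They evaluate the target's transition at every step, in parallel, so they save rounds but not evaluations. The closest work is that of Anari et al.~\cite{anari}, who obtain a square-root number of parallel rounds by speculating recursively. We borrow from them the hierarchy of drafts, the freezing of the drift at the start of an interval, and the scale-by-scale use of Pinsker's inequality. What is new here is a recursion whose \emph{total} number of calls obeys such a bound. It can be viewed as a probabilistic form of the Garsia--Milne involution principle~\cite{garsia}.

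\paragraph{Query Complexity of Diffusion Sampling.}
Xun and Price~\cite{xun} show that sampling from approximate scores needs $\tilde\Omega(\sqrt d)$ calls. Recent algorithms attain $\tilde O(\sqrt d)$ with sufficiently accurate scores~\cite{settling,accuracy}. Without a draft we recover that rate, under stronger assumptions on the model. With a good draft we go below it. Our lower bound for scores uses an idea from~\cite{xun}: make the score informative only in a narrow, hidden range of noise levels.

\section{Sampling by Repair}

\subsection{Notation}

We fix the context and omit it, so nothing is amortized across contexts. The letters $c,C$ denote positive universal constants. A path $w=(y_1,\dots,y_N)$ runs from noise to data, and $w_t=(y_1,\dots,y_t)$ is its prefix. By padding, $N$ is a power of two. All laws have densities with respect to a fixed product measure, and we identify densities with measures. Let $P_t$ be the target density of $w_t$, with $P_0=1$.

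A \emph{call} at $w_t$ returns the energy $\log P_t(w_t)$ together with local information. For strings, the local information is the law of the next symbol. For Gaussian interpolants, it is the score. In the latter case $P_t(w_t)$ is the marginal density of $y_t$ times the known density of the noisier points given $y_t$. Thus one evaluation of an interpolating EBM at $y_t$ implements the call.

The \emph{dyadic intervals} are obtained by repeatedly halving $(0,N]$. We write such an interval as $I=(s,t]$, with midpoint $r$ and halves $I^-=(s,r]$ and $I^+=(r,t]$. Intervals of length one are \emph{leaves}. Each $I$ has a draft kernel $Q_I$ that extends $w_s$ to $w_t$. We require that $Q_I$ can be sampled and evaluated after one call at $w_s$, and that its first half is $Q_{I^-}$. The basic example restricts a single sequential sampler to each interval. Define
\[
 H_I:=P_sQ_I,\qquad \delta_I:=\TV(H_I,P_t),\qquad \Delta:=\sum_{I\text{ dyadic}}\delta_I .
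\]
The law $H_I$ follows the target up to $s$ and the draft on $I$. If $I$ is not a leaf, we connect $H_I$ to $P_t$ through a cycle of densities on $w_t$:
\begin{equation}\label{eq:cycle}
 D_0:=P_sQ_I,\quad D_1:=P_sQ_{I^-}Q_{I^+},\quad D_2:=P_rQ_{I^+},\quad D_3:=P_t,\quad D_4:=D_0 .
\end{equation}
Three calls, at $w_s$, $w_r$ and $w_t$, evaluate all of them.

\paragraph{Intuition.}
To turn a sample of $D$ into a sample of $D'$, it suffices to move the surplus $(D-D')_+$ onto the deficit $(D'-D)_+$. A path in the surplus of $D_0$ over $D_3$ must be in surplus at one of the three intermediate transitions of~\eqref{eq:cycle}. The energy values tell us which, and the matching correction concerns only half of the interval. That correction may land in the surplus of another transition, in which case we correct again. At every path, the mass that enters equals the mass that leaves. This conservation law both removes the bias and bounds the number of corrections.

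\subsection{Algorithm}

\begin{algorithm}[htb]
\caption{Sampling by repair}\label{alg}
\DontPrintSemicolon
\SetKwProg{Fn}{Procedure}{:}{}
Draw $w\sim Q_{(0,N]}$.\;
With probability $\min\{1,P_N(w)/Q_{(0,N]}(w)\}$ output $w$. Otherwise output $\Repair((0,N],w)$.\;
\BlankLine
\Fn{$\Repair(I,w_t)$}{
 \lIf{$I$ is a leaf}{keep $w_s$, redraw $y_t$ with density $\propto(P_t-H_I)_+$, and return $w_t$}
 \While{true}{
  Choose $i\in\{1,2,3,4\}$ with probability $\propto(D_{i-1}(w_t)-D_i(w_t))_+$.\;
  \lIf{$i=1$}{keep $w_r$ and redraw the rest with density $\propto(D_1-D_0)_+$}
  \lIf{$i=2$}{set $w_r\gets\Repair(I^-,w_r)$ and redraw the rest from $Q_{I^+}$}
  \lIf{$i=3$}{set $w_t\gets\Repair(I^+,w_t)$}
  \lIf{$i=4$}{return $w_t$}
 }
}
\end{algorithm}

\begin{rmk}\label{rmk:switch}
The case $i=1$ of Algorithm~\ref{alg} compares two drafts. We implement it by rejection sampling from $Q_{I^+}$, which needs no further calls. It never occurs when all the $Q_I$ are restrictions of one sampler.
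\end{rmk}

\begin{rmk}
The algorithm compares energies across noise levels, which is why they must be normalized. The ranking objective of~\cite{singh} determines them only up to a function of the context and the level. It would have to be supplemented by an objective that compares levels, such as those of~\cite{guth,ouyang}. We do not study training here.
\end{rmk}

\section{Analysis}

All proofs are collected in Appendix~\ref{sec:proofs}.

\subsection{Exactness and Cost}

\begin{thm}[Exactness and Cost]\label{thm:main}
For every target and every family of drafts as above, the following hold.
\begin{enumerate}
\item Algorithm~\ref{alg} halts almost surely, and its output has law $P_N$.
\item In expectation, each leaf $I$ is repaired at most $\delta_I$ times, and at most $2+12\Delta$ calls are made outside the leaves.
\item Suppose that, outside the leaves, each $P_t$ is replaced by a function $\hat P_t\ge0$ with $\|\hat P_t-P_t\|_1\le\eta$. The resulting run can be coupled with the exact run so that they differ with probability at most $8N\eta$.
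\end{enumerate}
\end{thm}

\paragraph{Comparison to Rejection Sampling.}
The usual way to sample the deficit $(P_t-H_I)_+$ is to draw from the target on $I$ until a draw is accepted. Given the prefix, this is needed with probability equal to the conditional total variation distance, and the expected number of draws is the reciprocal of that distance. The two factors cancel. On average one pays for a complete target sample, however small the draft's error is. Theorem~\ref{thm:main} keeps the first factor and removes the second.

\subsection{Optimality for Finite Alphabets}

Let $P$ and $Q$ be laws on strings of length $N$ over a finite alphabet, and let $Q_I$ be the restriction of $Q$. A leaf is then repaired with one call. With $\Hel^2(p,q):=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, define
\[
 \Lambda:=\sum_{t=0}^{N-1}\E_P\,\Hel^2\big(P(\cdot\mid w_t),Q(\cdot\mid w_t)\big),\qquad
 R:=\sum_{t=0}^{N-1}\E_P\,\TV\big(P(\cdot\mid w_t),Q(\cdot\mid w_t)\big).
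\]
The chain rule gives $\Lambda\le\KL(P\|Q)$, which is the draft's excess log-loss. The quantity $R$ is the expected number of rejections in speculative decoding.

\begin{thm}[Optimal Rate]\label{thm:finite}
Suppose that calls are exact.
\begin{enumerate}
\item Algorithm~\ref{alg} samples exactly from $P$ with $O(1+\min\{\sqrt{N\Lambda},\,R\log(2N)\})$ expected calls.
\item For $C\le\Lambda_0\le N$, there is a draft $Q$ on three symbols with the following property. Any algorithm with total variation error at most $1/4$ on all targets satisfying $\Lambda\le\Lambda_0$ makes at least $c\sqrt{N\Lambda_0}$ expected calls on one of them.
\end{enumerate}
\end{thm}

Speculative decoding evaluates at least $N$ next-symbol laws to find its $R$ rejections. With energies, the total cost is within a logarithmic factor of $1+R$.

\section{Gaussian Interpolants}\label{sec:gauss}

\subsection{Models and Drafts}

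Let the action $X\sim p$ lie in the unit ball of $\R^d$. We write the Gaussian interpolant as $Y_t=tX+B_t$, where $B$ is an independent Brownian motion and $0\le t\le T:=\sigma^{-2}$. Its marginals agree with those of the usual Gaussian interpolants after rescaling space and time. The goal is to sample $Y_T/T\sim p*\calN(0,\sigma^2\mathrm{Id})$.

Let $p_t$ be the density of $Y_t$. Let $m(t,y)$ and $\Sigma(t,y)$ be the mean and covariance of $X$ given $Y_t=y$. Then $m=y/t+\nabla\log p_t$ and $\Sigma=\nabla m$, so the denoiser $m$ carries the same information as the score. For the denoisers and covariances below, a subscript $t$ denotes evaluation at $(t,Y_t)$.

\begin{defn}[Accuracy]
A model answers a call at $(t,y)$ with $\hat p_t(y)\ge0$ and a vector $\hat m(t,y)$ in the unit ball. It is \emph{$\eta$-accurate} if $\|\hat p_t-p_t\|_1\le\eta$ for all $t\in(0,T]$ and $\int_0^T\E|\hat m_t-m_t|^2\rmd t\le\eta^2$.
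\end{defn}

A draft is a pair of cheap predictions $b(t,y)$ of $m$ and $S(t,y)$ of $\Sigma$, with $S\succeq0$ and $\tr S\le1$. Given only a differentiable denoiser $b$, one can obtain $S$ by projecting $\nabla b$ onto this convex set. Let $u:=m-b$ be the denoising error.

\begin{defn}[Error Variation]
The draft has \emph{error variation at most $V$} if
\[
 \sup\sum_i(1+s_i)\,\E|u_{r_i}-u_{s_i}|^2+\int_0^T(1+t)\,\E\|\Sigma_t-S_t\|_F^2\,\rmd t\le V .
\]
The supremum is over finite families of non-overlapping intervals $[s_i,r_i]\subset[0,T]$.
\end{defn}

This is a Sobolev-type condition: for $S=\nabla b$, the integrand involves $\|\nabla u\|_F^2$. For a general draft it does not follow from a small score matching loss.

\subsection{Sampling}

We run Algorithm~\ref{alg} on a fine grid of times. On a dyadic interval that starts at time $s$, the kernel $Q_I$ measures the draft's error once, as $\hat u_s:=\hat m_s-b_s$. It then takes steps
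\begin{equation}\label{eq:step}
 Y_{t+h}\sim\calN\big(Y_t+h(b_t+\hat u_s),\ h\,\mathrm{Id}+h^2S_t\big).
\end{equation}
A leaf is repaired by ranking $O(\log^2N)$ Gaussian candidates, as described in Appendix~\ref{sec:proof_gauss}.

\begin{thm}[Dimension-Free Rate]\label{thm:gauss}
Let $\sigma,\e\in(0,1/2]$. Suppose that the model is $\eta$-accurate with $\eta\le c\,\sigma^{10}\e^3$, and that the draft has error variation at most a known $V$. Then $p*\calN(0,\sigma^2\mathrm{Id})$ can be sampled to total variation error $\e$ with
\[
 O\Big((1+\sqrt V)\,\log^3\frac1{\sigma\e}\Big)
\]
expected calls and $\mathrm{poly}(1/\sigma,1/\e)$ evaluations of the draft. The constants do not depend on $d$.
\end{thm}

For drafts that come from a reference distribution, $V$ is controlled by the KL divergence alone.

\begin{cor}\label{cor:kl}
The following choices of $V$ are valid for every target $p$ in the unit ball.
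\begin{enumerate}
\item For the trivial draft $b=0$, $S=0$, take $V=2+4\,\MI(X;Y_T)$, where $\MI$ is mutual information. This is at most $2+2d\log(1+T/d)$.
\item Let $q$ be supported in the unit ball, or be Gaussian with covariance of trace at most one. Let $b$ and $S$ be the posterior mean and covariance under the prior $q$. If $S(t,y)\preceq\frac{L}{1+t}\mathrm{Id}$ everywhere, with $L\ge1$, take $V=16L^2\,\KL(p\|q)$.
\end{enumerate}
In the second case, $L=1$ is valid for Gaussian $q$, and $L=2$ for log-concave $q$.
\end{cor}

For example, given the Gaussian $q$ with the same mean and covariance as $p$, the cost is $\tilde O(1+\sqrt{\KL(p\|q)})$. A target that departs from Gaussianity by $\alpha^2$ nats per coordinate costs $\tilde O(1+\alpha\sqrt d)$ calls.

\section{Are Scores Enough?}

Call a sampler \emph{restricted} if it receives local information at every level, but energies only at the data level. This describes any combination of a diffusion model with an ordinary EBM, including Metropolis corrections at the data level and the ranking of finished samples. In the next result, all samplers know the draft completely and may perform unlimited computation.

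\begin{thm}[Separation]\label{thm:sep}
Consider sampling to total variation error $1/4$, with cost measured by the expected number of calls in the worst case.
\begin{enumerate}
\item For large $N$, there is a family of targets on $\{\pm\}^N$, each within KL divergence $O(\log N)$ of the uniform draft, on which Algorithm~\ref{alg} costs $O(\log^2N)$. Every restricted sampler costs $\Omega(N)$ on this family, even with exact calls.
\item Fix $a\ge1$. For large $d$ and $\sigma^2=1/(2d)$, there are a distribution $q$ and a family of targets $p$ in the unit ball of $\R^d$, with $\KL(p\|q)=O(\log d)$, for which the following hold. Some sampler costs $O(\log^2d)$ and succeeds with every $d^{-1}$-accurate model. Every restricted sampler that succeeds with every $d^{-a}$-accurate model costs $\Omega(d^{1/3}/\log d)$.
\end{enumerate}
\end{thm}

A score reports only on decisions that are being made at the current noise level. An energy reports on all decisions made so far, and therefore supports binary search. The draft in the second part is built from exponentially large codebooks, so the separation concerns calls and not running time.

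\section{Conclusion}

Normalized energies at intermediate noise levels let a large model correct a weak sampler at a cost governed by that sampler's errors. The cost is optimal for finite alphabets, dimension-free for Gaussian interpolants, and on some instances exponentially smaller than what scores allow.

Several questions remain. We do not know whether $\sqrt V$ is optimal in the Gaussian case. We also do not know whether the same rates are possible with unnormalized energies, or with a model much less accurate than Theorem~\ref{thm:gauss} requires. Finally, we have not evaluated the algorithm on trained policies.

\begin{thebibliography}{99}\small
\bibitem{anari} N.~Anari et al. Parallel sampling via autospeculation. arXiv preprint, 2025.
\bibitem{chen} C.~Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
\bibitem{chi} C.~Chi et al. Diffusion policy: Visuomotor policy learning via action diffusion. RSS, 2023.
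\bibitem{debortoli} V.~De Bortoli, A.~Galashov, A.~Gretton, and A.~Doucet. Accelerated diffusion models via speculative sampling. ICML, 2025.
\bibitem{du} Y.~Du et al. Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. ICML, 2023.
\bibitem{florence} P.~Florence et al. Implicit behavioral cloning. CoRL, 2021.
\bibitem{foster} D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.
\bibitem{garsia} A.~M. Garsia and S.~C. Milne. A Rogers--Ramanujan bijection. J. Combin. Theory Ser. A, 1981.
\bibitem{golowich} N.~Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
\bibitem{guo} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
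\bibitem{guth} F.~Guth, Z.~Kadkhodaie, and E.~P. Simoncelli. Learning normalized image densities via dual score matching. arXiv preprint, 2025.
\bibitem{han} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
\bibitem{hu} H.~Hu, A.~Das, D.~Sadigh, and N.~Anari. Diffusion models are secretly exchangeable: Parallelizing DDPMs via autospeculation. ICML, 2025.
\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{jeon} K.~Jeon and M.~Tao. Imperfect verifiers, exact targets: Inference-time scaling for continuous generation. arXiv:2610.15281, 2026.
\bibitem{leviathan} Y.~Leviathan, M.~Kalman, and Y.~Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
\bibitem{lia} C.~T. Li and V.~Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inf. Theory, 2021.
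\bibitem{lie} C.~T. Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
\bibitem{ouyang} R.~OuYang, L.~Grenioux, and J.~M. Hern\'andez-Lobato. A diffusive classification loss for learning energy-based generative models. arXiv:2601.21025, 2026.
\bibitem{phillips} A.~Phillips et al. Particle denoising diffusion sampler. ICML, 2024.
\bibitem{rohatgi} D.~Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
\bibitem{salimans} T.~Salimans and J.~Ho. Should EBMs model the energy or the score? ICLR Workshop on Energy Based Models, 2021.
\bibitem{accuracy} \emph{Score accuracy and the query complexity of diffusion sampling}. arXiv:2612.27482, 2026.
\bibitem{settling} \emph{Settling the query complexity of diffusion model sampling}. arXiv:2612.31494, 2026.
\bibitem{sinclair} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Inform. and Comput., 1989.
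\bibitem{singh} S.~Singh, S.~Tu, and V.~Sindhwani. Revisiting energy based models as policies: Ranking noise contrastive estimation and interpolating energy models. arXiv:2309.05803, 2023.
\bibitem{sun} Z.~Sun et al. Block verification accelerates speculative decoding. ICLR, 2025.
\bibitem{verdu} S.~Verd\'u. Mismatched estimation and relative entropy. IEEE Trans. Inf. Theory, 2010.
\bibitem{wen} Z.~Wen, L.~Grenioux, W.~E, and J.~Han. Error-corrected inference-time scaling for imperfect diffusion models. arXiv:2610.01933, 2026.
\bibitem{xun} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

We will use the following bound, valid for nonnegative integrable $f,f'$ of positive mass:
\begin{equation}\label{eq:normalize}
 \TV\big(f/\|f\|_1,\ f'/\|f'\|_1\big)\le\|f-f'\|_1/\|f\|_1 .
\end{equation}
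If $f'=0$, the right side equals one. Coupling bounds derived from~\eqref{eq:normalize} therefore also hold in that case, whatever the algorithm then does.

\subsection{Exactness and Cost}

A \emph{repair} from a probability density $D$ to another $D'$ is a randomized procedure whose kernel $K$ satisfies $(D-D')_+K=(D'-D)_+$. The two measures have equal mass, so a repair halts almost surely on almost every input from $(D-D')_+$. The key fact is that repairs compose at additive cost.

\begin{lemma}[Composition]\label{lem:compose}
Let $D_0,\dots,D_3$ be probability densities, let $D_4=D_0$, and let $K_i$ be a repair from $D_{i-1}$ to $D_i$ for $i\le3$. Put $o_i:=(D_{i-1}-D_i)_+$ and $\nu:=\sum_{i=1}^4o_i$. Consider the loop that, at $w$, picks $i$ with probability $o_i(w)/\nu(w)$, stops if $i=4$, and otherwise applies $K_i$. This loop is a repair from $D_0$ to $D_3$. If its input measure is at most $(D_0-D_3)_+$, then its expected occupation measure is at most $\nu$, and the expected measure of inputs to $K_i$ is at most $o_i$.
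\end{lemma}
\begin{proof}
Let $\mu:=(D_0-D_3)_+$, and let $K:=\sum_{i\le3}(o_i/\nu)K_i$ be the kernel of one iteration, killed on stopping. The differences $D_i-D_{i-1}$ sum to zero around the cycle. Hence
\[
 \nu=\sum_{i=1}^4(D_i-D_{i-1})_+=\mu+\sum_{i=1}^3o_iK_i=\mu+\nu K .
\]
Iterating gives $\sum_{n\ge0}\mu K^n\le\nu$. The left side is the occupation measure, and multiplying by $o_i/\nu$ bounds the inputs to $K_i$. Both bounds persist for smaller input measures.

It follows that every application of a $K_i$ halts almost surely. Since $\nu$ is finite, so does the loop. Started from $\mu$, its output measure therefore has mass $\|\mu\|_1=\|o_4\|_1$. That measure is also at most $o_4$, so it equals $o_4=(D_3-D_0)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (1).} We show by induction on the length of $I$ that $\Repair(I,\cdot)$ is a repair from $H_I$ to $P_t$. If two densities have the same marginal on a prefix, their surplus and deficit have equal mass above that prefix. Keeping the prefix and redrawing from the deficit is then a repair. This covers the leaves and the case $i=1$. The case $i=2$ is a repair from $D_1$ to $D_2$, because $D_1-D_2=(H_{I^-}-P_r)Q_{I^+}$. The case $i=3$ is a repair from $D_2=H_{I^+}$ to $D_3=P_t$. Lemma~\ref{lem:compose} completes the induction. With $H:=H_{(0,N]}$, the output law is $\min\{H,P_N\}+(P_N-H)_+=P_N$.

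\medskip\noindent\textbf{Part (2).} Over the whole run, the expected measure of inputs to $\Repair(I,\cdot)$ is at most
\begin{equation}\label{eq:inputs}
 (H_I-P_t)_+ .
\end{equation}
This holds at the root, and Lemma~\ref{lem:compose} passes it from an interval to its halves. Thus a leaf is repaired at most $\delta_I$ times in expectation. For other $I$, the triangle inequality gives $\TV(D_0,D_1)\le\delta_I+\delta_{I^-}+\delta_{I^+}$. The expected number of iterations at $I$ is therefore at most
\[
 \|\nu\|_1=\TV(D_0,D_1)+\delta_{I^-}+\delta_{I^+}+\delta_I\le2(\delta_I+\delta_{I^-}+\delta_{I^+}).
\]
These bounds sum to at most $4\Delta$. Each iteration uses three calls, and the first two lines of the algorithm use two.

\medskip\noindent\textbf{Part (3).} Couple each choice maximally while the runs agree. By~\eqref{eq:normalize}, an iteration at $w$ separates them with probability at most $\sum_i|o_i(w)-\hat o_i(w)|/\nu(w)$. The occupation measure of the exact run at $I$ is at most $\nu$. Hence the runs first separate at $I$ with probability at most
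\[
 \sum_{i=1}^4\|o_i-\hat o_i\|_1\le2\sum_{i=0}^3\|D_i-\hat D_i\|_1\le8\eta .
\]
There are $N-1$ such intervals, and the initial acceptance test contributes at most $\eta$.
\end{proof}

\subsection{Optimality for Finite Alphabets}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\textbf{Part (1).} By Theorem~\ref{thm:main}, it suffices to bound $\Delta$. Let $R_I$ and $\Lambda_I$ be the contributions to $R$ and $\Lambda$ of the steps in $I$. Coupling one step at a time gives $\delta_I\le R_I$, so $\Delta\le R\log_2(2N)$.

We next show that $\delta_I\le3\sqrt{\Lambda_I}$, a form of the known subadditivity of Hellinger distance~\cite{foster}. We may assume $\Lambda_I\le1/9$. Under $P$, let $Z_j$ be the square root of the likelihood ratio of $H_I$ to $P_t$ on the first $j$ symbols. Then $Z_s=1$ and $\E[Z_{j+1}\mid w_j]=Z_j(1-\Hel_j^2/2)$, where $\Hel_j^2$ is the one-step error at $w_j$. Let $\tau$ be the first $j$ with $Z_j\ge2$, or $t$ if there is none. Summing the decrements before $\tau$ gives $1-\E Z_\tau\le\Lambda_I$.

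The two laws of the stopped string thus have $\Hel^2\le2\Lambda_I$. In particular, $P(Z_\tau\ge2)\le\E(Z_\tau-1)^2\le2\Lambda_I$. Off this event the stopped string is the whole string. Since $\TV\le\Hel$, we obtain $\delta_I\le\sqrt{2\Lambda_I}+2\Lambda_I\le3\sqrt{\Lambda_I}$.

By Cauchy--Schwarz, the $M$ intervals of one scale contribute at most $3\sqrt{M\Lambda}$. Summing over $M=1,2,4,\dots,N$ gives $\Delta\le11\sqrt{N\Lambda}$.

\medskip\noindent\textbf{Part (2).} Use the alphabet $\{0,1,*\}$ and a parameter $\gamma\le1/4$. The draft has independent symbols with law $(\frac{1-\gamma^2}2,\frac{1-\gamma^2}2,\gamma^2)$. Draw a random target by assigning to each prefix, independently, one of the next-symbol laws
\[
 \big(\tfrac{1+\gamma}2,\tfrac{1-\gamma}2,0\big),\qquad
 \big(\tfrac{1-\gamma}2,\tfrac{1+\gamma}2,0\big),\qquad
 \big(\tfrac{1-\gamma}2,\tfrac{1-\gamma}2,\gamma\big),
\]
with probabilities $\frac{1-\gamma}2$, $\frac{1-\gamma}2$ and $\gamma$. Call prefixes of the third type \emph{special}.

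The one-step $\Hel^2$ error is $O(\gamma)$ at special prefixes and $O(\gamma^2)$ elsewhere. The type of a prefix is independent of the probability of reaching it. So $\E\Lambda\le C_1N\gamma^2$ for a constant $C_1\ge2$. Choose $\gamma$ by $\Lambda_0=10C_1N\gamma^2$. Then $\gamma\le1/4$, and $\Lambda\le\Lambda_0$ with probability at least $0.9$. Averaged over targets, the number of stars in a target sample is $\mathrm{Bin}(N,\gamma^2)$. For $\Lambda_0\ge C$, it is at least $N\gamma^2/2$ with probability at least $0.99$.

Suppose that an algorithm succeeds with at most $n$ expected calls whenever $\Lambda\le\Lambda_0$. Stop it after $10n$ calls, and add one call at its output. With probability at least $0.99-0.1-0.25-0.1>1/2$, the output has positive target probability and at least $N\gamma^2/2$ stars.

We strengthen each call. It walks down the queried string and reveals the conditional probability of each symbol used, stopping at the first zero. It also reveals the type of the queried string itself, if that string has length less than $N$. At any time, a prefix is either resolved, unseen, or \emph{half-seen}. The last means that all we know is that a particular one of $0,1$ has probability $\frac{1-\gamma}2$. Given the history, an unresolved prefix is special with probability at most $2\gamma$.

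An unresolved prefix can be identified as special only by one of three \emph{tests}:
\begin{itemize}
\item[(i)] it is half-seen, and the walk leaves it by the other binary symbol;
\item[(ii)] the walk leaves it by a star;
\item[(iii)] it is the queried string.
\end{itemize}
A test of kind (i) takes an edge that no walk has used, so no half-seen prefix lies below it. A failed test of kind (ii) ends the walk. Each call therefore contains at most three failed tests. The number $F$ of successful tests satisfies $\E F\le2\gamma\,(3(10n+1)+\E F)$, and so $\E F\le12\gamma(10n+1)$.

Every star in an output of positive probability marks a successful test. Hence $\E F\ge N\gamma^2/4$, and $10n+1\ge N\gamma/48$. Since $N\gamma$ is large when $\Lambda_0\ge C$, this gives $n\ge c\sqrt{N\Lambda_0}$.
\end{proof}

\subsection{Gaussian Interpolants}\label{sec:proof_gauss}

Norms of functions of $z$ are taken under the standard Gaussian measure on $\R^d$. For a random vector $\xi$, let
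\[
 \rho_\xi(z):=\E\exp\big(\sqrt h\langle z,\xi\rangle-h|\xi|^2/2\big).
\]
This is the density of $\sqrt h\,\xi+\calN(0,\mathrm{Id})$ relative to that measure. We need two lemmas.

\begin{lemma}[One Step]\label{lem:step}
Let $h\le1/8$. Suppose that $|\xi|\le2$, or that $\xi\sim\calN(0,S)$ with $\tr S\le1$. Then $\rho_\xi$ is within $Ch^{3/2}$ in $L^2$ of a polynomial of degree at most two. This polynomial has mean one, has $L^2$ norm at most $C$, and depends only on $\E\xi$ and $\E\xi\xi^{\mathsf T}$.

Moreover, let $X$ lie in the unit ball, with mean $m$ and covariance $\Sigma$, and let $\mu$ be the law of $hX+\calN(0,h\,\mathrm{Id})$. For $v\in\R^d$ and $S\succeq0$ with $\tr S\le1$,
\begin{equation}\label{eq:klstep}
 \KL\big(\mu\,\|\,\calN(hv,h\,\mathrm{Id}+h^2S)\big)\le\tfrac h2|m-v|^2+\tfrac{h^2}2\|\Sigma-S\|_F^2+Ch^3 .
\end{equation}
\end{lemma}
\begin{proof}
The degree-$n$ Hermite component of $\rho_\xi$ is linear in $\E\xi^{\otimes n}$. Its squared norm is $h^n\E\langle\xi,\xi'\rangle^n/n!$, where $\xi'$ is an independent copy. This is at most $(4h)^n$ in both cases; in the Gaussian case, use $\E|\xi|^{2n}\le(2n-1)!!\le2^nn!$. Summing over $n\ge3$ proves the first claim.

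Let $G$ be the Gaussian with the mean and covariance of $\mu$, and let $G'$ be the Gaussian in~\eqref{eq:klstep}. Since $\log(G/G')$ is quadratic, $\KL(\mu\|G')=\KL(\mu\|G)+\KL(G\|G')$. For $\xi\sim\calN(0,\Sigma)$, Jensen's inequality gives $\rho_\xi\ge e^{-h/2}$. By the first claim,
\[
 \KL(\mu\|G)\le\chi^2(\mu\|G)\le e^{h/2}\|\rho_{X-m}-\rho_\xi\|_2^2\le Ch^3 .
\]
Finally, $\KL(G\|G')\le\frac h2|m-v|^2+\frac12\sum_i(\theta_i-\log(1+\theta_i))$. Here $\theta_i\in[-h,h]$ are the eigenvalues of $h(\mathrm{Id}+hS)^{-1/2}(\Sigma-S)(\mathrm{Id}+hS)^{-1/2}$, and each summand is at most $\theta_i^2$.
\end{proof}

The second lemma records standard properties of the Poisson functional representation~\cite{lie,lia}.

\begin{lemma}[Ranking]\label{lem:rank}
Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process, and let $z_1,z_2,\dots$ be independent standard Gaussians. For $f\ge0$ with $0<\|f\|_1<\infty$, let $i(f)$ maximize $f(z_i)/\Gamma_i$. Then:
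\begin{enumerate}
\item $z_{i(f)}$ has relative density $f/\|f\|_1$;
\item $\Prob(i(f)\ne i(f'))\le2\|f-f'\|_1/\|f\|_1$;
\item if $f\le A\|f\|_1$, then $\Prob(i(f)>n)\le2e^{-n/(6A)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi,\pi'$ be the normalized densities. The points $\Gamma_i/\pi(z_i)$ form a unit-rate Poisson process whose marks $z_i$ have density $\pi$. This gives the first claim. It also shows that, under the hypothesis of the third, $\Gamma_{i(f)}$ is at most $A$ times a unit exponential variable. The third claim follows from $\Prob(\Gamma_n\le n/2)\le e^{-n/6}$ and $A\ge1$.

A point $(z,\Gamma)$ wins both rankings if a certain region contains no other point. That region has measure at most $\Gamma\|\max(\pi,\pi')\|_1/\min(\pi,\pi')(z)$. Integrating over $(z,\Gamma)$ with the Mecke formula, the winners agree with probability at least $\|\min(\pi,\pi')\|_1/\|\max(\pi,\pi')\|_1\ge1-2\TV(\pi,\pi')$. Now apply~\eqref{eq:normalize}.
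\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\textbf{The grid.} Let $\ell:=\log(1+T)\ge1$. Let $N$ be the least power of two above $C_0(1+T)^5/\e^2$, for a large constant $C_0$. The constant in the theorem is chosen so that $\eta\le\e/(50N)$. Put $\lambda:=\ell/(N-1)$, draw $U$ uniformly from $(0,1)$, and set
\[
 t_0=0,\qquad \log(1+t_j)=(j-1+U)\lambda\quad(0<j<N),\qquad t_N=T .
\]
The steps $h_j:=t_{j+1}-t_j$ satisfy $h_j\le2\lambda(1+t_j)\le\bar h:=4\ell(1+T)/N$. Also $\bar h\le1/8$ and $NT\bar h^2\le1$. For every $\varphi\ge0$,
\begin{equation}\label{eq:shift}
 \E_U\sum_{j=1}^{N-1}\varphi(t_j)=\frac1\lambda\int_0^T\frac{\varphi(t)}{1+t}\,\rmd t .
\end{equation}
The path is $(Y_{t_1},\dots,Y_{t_N})$. Its prefix density $P_j$ is $p_{t_j}$ times a Brownian bridge density. Defining $\hat P_j$ in the same way from $\hat p_{t_j}$ gives $\|\hat P_j-P_j\|_1\le\eta$.

The \emph{ideal run} is Algorithm~\ref{alg} with the exact $P_j$, exact leaf repairs, and the drafts~\eqref{eq:step} built from $\hat m$. Its output is exact by Theorem~\ref{thm:main}.

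\medskip\noindent\textbf{The error at each scale.} Consider the scale with $M$ intervals. If $M<2\ell$, their errors sum to at most $2\ell$. Otherwise, an interval that starts at time $s$ lasts at most $4\ell(1+s)/M$. Apply the chain rule and~\eqref{eq:klstep} to its steps, noting that
\[
 m_t-b_t-\hat u_s=(u_t-u_s)+(m_s-\hat m_s).
\]
In each interval, bound $\E|u_t-u_s|^2$ by its maximum over grid times, and then use the definition of $V$. For the model error and the covariance error, use~\eqref{eq:shift} at positive times and the trivial bound $4$ at time zero. This gives
\[
 \E_U\sum_I\KL(P\|H_I)\le\frac{4\ell}M\Big(V+4+\frac{\eta^2}\lambda\Big)+2\lambda V+CT\bar h^2\le\frac{C\ell(1+V)}M ,
\]
where $P$ is the target prefix law at the end of $I$. By the Pinsker and Cauchy--Schwarz inequalities, every scale therefore satisfies
\begin{equation}\label{eq:scale}
 \E_U\sum_I\delta_I\le C\ell(1+\sqrt V).
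\end{equation}

\medskip\noindent\textbf{The leaves.} Fix a prefix $w_j$ that ends at $y$, and write the next point as $y+h\hat m+\sqrt h\,z$, with $h=h_j$. Relative to the Gaussian law of $z$, the deficit $(P_{j+1}-P_jQ_I)_+$ has density
\[
 f=P_j(w_j)\,(\rho_{X-\hat m}-\rho_\xi)_+,
\]
where $X$ follows its posterior and $\xi\sim\calN(0,S)$. Let $\hat f$ be the corresponding density of $(\hat P_{j+1}-\hat P_jQ_I)_+$. The ideal run selects $z_{i(f)}$. The actual run selects the maximizer of $\hat f(z_i)/\Gamma_i$ over $i\le n:=\lceil2400\log^2N\rceil$, which takes $n+1$ calls.

By Lemma~\ref{lem:step}, $\rho_{X-\hat m}-\rho_\xi$ is within $Ch^{3/2}$ in $L^2$ of a mean-zero polynomial $g$ of degree at most two, with $\|g\|_2\le C$. Gaussian hypercontractivity~\cite{janson} states that $\|g\|_k\le(k-1)\|g\|_2$ for $k\ge2$. Put $A:=10\log N$. The case $k=4$ with H\"older's inequality, and the case $k=A/e$, give respectively
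\[
 \E g_+\ge\|g\|_2/18,\qquad \E(g-A\|g\|_2)_+\le Ae^{-A/e}\|g\|_2\le N^{-2}\|g\|_2 .
\]
Hence $f^\circ:=P_j(w_j)\min\{g_+,A\|g\|_2\}$ satisfies
\[
 f^\circ\le20A\|f^\circ\|_1,\qquad \|f-f^\circ\|_1\le CP_j(w_j)(h^{3/2}+N^{-2}).
\]
The two selections agree whenever $i(\hat f)=i(f)=i(f^\circ)\le n$. By Lemma~\ref{lem:rank}, they differ with probability at most
\[
 \frac{2\|f-\hat f\|_1+2\|f-f^\circ\|_1}{\|f\|_1}+2N^{-2}.
\]
By~\eqref{eq:inputs}, the ideal run visits this leaf with prefix $w_j$ with intensity at most $\|f\|_1$. Integrating over $w_j$, the leaf separates the runs with probability at most $4\eta+C(h_j^{3/2}+N^{-2})$.

\medskip\noindent\textbf{Conclusion.} We add these bounds to the one in Theorem~\ref{thm:main}(3), whose proof also bounds the probability of a first separation along the ideal run. For large $C_0$, the runs differ with probability at most
\[
 12N\eta+CT\sqrt{\bar h}+C/N\le\e/2 .
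\]
Charge $n+1$ calls to each leaf repair of the ideal run. By Theorem~\ref{thm:main}(2) and~\eqref{eq:scale}, that run makes at most $B:=C(1+\sqrt V)\log^3N$ expected calls.

The ideal run also makes at most $B':=CN\log^2N$ expected draft evaluations. Indeed, each interval has $O(1)$ expected iterations. Given $w_r$, the rejection step of Remark~\ref{rmk:switch} needs $1/\theta$ expected trials, where $\theta$ is the conditional total variation distance between the two drafts. It is entered with intensity at most $H_{I^-}(w_r)\,\theta$, so it uses at most one expected trial per interval.

Stop the actual run, with an arbitrary output, once it would exceed $4B/\e$ calls or $4B'/\e$ draft evaluations. By Markov's inequality, its total variation error is at most $\e/2+\e/4+\e/4$. Its expected number of calls is at most $B+(\e/2)(4B/\e)=3B$. Finally, $\log N\le C\log(1/\sigma\e)$.
\end{proof}

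\begin{proof}[Proof of Corollary~\ref{cor:kl}]
The filtering equations read $\rmd Y_t=m_t\,\rmd t+\rmd W_t$ and $\rmd m_t=\Sigma_t\,\rmd W_t$, where $W$ is the innovation Brownian motion. Let $J:=\int_0^T(1+t)\E\|\Sigma_t-S_t\|_F^2\,\rmd t$.

\medskip\noindent\textbf{Part (1).} Here $u=m$, so the It\^o isometry bounds the error variation by $2J$. The function $\beta(t):=\E|X-m_t|^2$ satisfies $\beta'=-\E\|\Sigma_t\|_F^2$, and $\int_0^T\beta=2\,\MI(X;Y_T)$ by~\cite{guo}. Integration by parts gives $J\le1+2\,\MI(X;Y_T)$. The capacity of the Gaussian channel gives $\MI(X;Y_T)\le\frac d2\log(1+T/d)$.

\medskip\noindent\textbf{Part (2).} Assume that $\KL:=\KL(p\|q)$ is finite. It\^o's formula gives $\rmd b_t=S_t(\rmd Y_t-b_t\,\rmd t)$, so
\[
 \rmd u_t=(\Sigma_t-S_t)\,\rmd W_t-S_tu_t\,\rmd t .
\]
Girsanov's theorem and data processing give $\int_0^\infty\E|u_t|^2\rmd t\le2\,\KL$; see also~\cite{verdu}. Hence $(1+t)\E|u_t|^2\to0$ along some sequence of times tending to infinity. Next,
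\[
 \frac{\rmd}{\rmd t}\big[(1+t)\E|u_t|^2\big]\ge(1+t)\E\|\Sigma_t-S_t\|_F^2-2L\,\E|u_t|^2 .
\]
Integrating up to those times gives $J\le4L\,\KL$. For the drift, Cauchy--Schwarz gives
\[
 (1+s)\,\E\Big|\int_s^rS_tu_t\,\rmd t\Big|^2\le L^2\int_s^r\E|u_t|^2\,\rmd t .
\]
The error variation is therefore at most $(2J+4L^2\,\KL)+J\le16L^2\,\KL$.

If $q$ is Gaussian with covariance $S_0\preceq\mathrm{Id}$, then $S=S_0(\mathrm{Id}+tS_0)^{-1}\preceq\mathrm{Id}/(1+t)$. If $q$ is log-concave on the unit ball, the Brascamp--Lieb inequality gives $S\preceq\min\{1,1/t\}\,\mathrm{Id}\preceq2\,\mathrm{Id}/(1+t)$.
\end{proof}

\subsection{Separation from Scores}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(1)]
Let $\kappa$ be the least power of two with $\kappa\ge2\log_2N$, and split the positions into $\kappa$ equal segments. In each segment, one hidden position is forced to a hidden sign. All other signs are independent and uniform. Then $\KL(P\|Q)=\kappa\log2$ and $R=\kappa/2$, so Theorem~\ref{thm:finite} gives the upper bound.

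For the lower bound, choose the hidden positions and signs uniformly at random. Consider a restricted sampler that makes at most $n\le N/80$ calls. A call below the data level inspects one position. A call at the data level tells whether a string lies in the support. Consider the modified run in which calls of the second kind are always answered negatively.

While fewer than half the positions of a segment have been inspected, a call finds its hidden position with probability at most $2\kappa/N$. At most $2n\kappa/N$ segments have half or more of their positions inspected. The expected number of hidden positions found is thus at most $4n\kappa/N\le\kappa/20$. With probability at least $0.9$, at most $\kappa/2$ are found.

The signs at the other hidden positions are independent of the modified run. On this event, the probability that some data-level query or the output lies in the support is at most $(n+1)2^{-\kappa/2}\le0.1$. The true run agrees with the modified run until such a query. So its output lies in the support with probability at most $0.2$.

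A successful sampler of cost at most $N/800$, stopped after $N/80$ calls, would reach the support with probability at least $0.75-0.1$. This is a contradiction.
\end{proof}

To transfer this instance to Gaussian noise, we encode each sign so that it is decided in its own narrow range of noise levels. We work with actions in $[-1,1]^d$ and times $t\le2$. Dividing actions by $\sqrt d$ and multiplying times by $d$ gives the normalization in the theorem and preserves accuracy. In this part, $\mu_t$ denotes the law of $tX+B_t$ for $X\sim\mu$.

\begin{lemma}[Sharp Decisions]\label{lem:code}
Let $1\le s<t\le2$. There are distributions $\mu^+,\mu^-$ on $\{\pm1\}^k$ such that, with $\zeta:=Ce^{-ck(t-s)^2}$,
\[
 \|\mu^+_s-\mu^-_s\|_1\le\zeta,\qquad \|\min(\mu^+_t,\mu^-_t)\|_1\le\zeta .
\]
The first bound also holds at earlier times, and the second at later times.
\end{lemma}
\begin{proof}
We use the classical random coding and soft covering arguments~\cite{han}. We may assume that $k(t-s)^2$ is large. Let $\nu$ be uniform on $\{\pm1\}^k$. At time $v\in[1,2]$, the information density of the channel with input $\nu$ is $\imath(x,y)=\sum_i(x_iy_i-\log\cosh y_i)$. Under the joint law, it has mean $k\,\Phi(v)$, where $\Phi$ is the scalar mutual information. By Gaussian concentration, it deviates from this mean by more than $\alpha$ with probability at most $2e^{-\alpha^2/(16k)}$. The derivative $\Phi'$ is half the scalar mean-square error~\cite{guo}, so $\Phi'\ge c_1>0$ on $[1,2]$.

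Set $\alpha:=c_1k(t-s)/4$ and $M:=\lceil\exp(k\,\Phi(\frac{s+t}2))\rceil$. Let $\mu^+$ and $\mu^-$ be the empirical measures of two independent samples of size $M$ from $\nu$.

At time $s$, the ratio $\mu_s^\pm/\nu_s$ is an average of $M$ terms $e^{\imath}$. Split each term at $\imath=\log M-\alpha$. The average of the lower parts has variance at most $e^{-\alpha}$, on average over $y\sim\nu_s$. Hence
\[
 \E\|\mu_s^\pm-\nu_s\|_1\le2\,\Prob(\imath>\log M-\alpha)+e^{-\alpha/2}.
\]
At time $t$, declare $+$ if some codeword of $\mu^+$ has $\imath>\log M+\alpha$. The expected error is at most $\Prob(\imath\le\log M+\alpha)$ under $\mu^+$. Under $\mu^-$ it is at most $e^{-\alpha}$, by Markov's inequality and a union bound.

All these terms are at most $Ce^{-ck(t-s)^2}$, so some realization satisfies both bounds. The last claim is data processing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(2)]
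\textbf{Construction.} Let $N$ be the largest power of two below $d^{1/3}/\log d$. Form $N$ blocks of $k:=\lfloor d/N\rfloor$ coordinates, and set any remaining coordinates to zero. Put $t_j:=1+j/N$. For block $j$, take $\mu^{j,\pm}$ from Lemma~\ref{lem:code} on $[t_{j-1},t_j]$, so that $\zeta\le Ce^{-c\log^3d}$. Let $q:=\bigotimes_jq^j$, where $q^j:=(\mu^{j,+}+\mu^{j,-})/2$.

For a target $P$ from part~(1), define $p$ by drawing signs $w\sim P$ and then drawing block $j$ from $\mu^{j,\pm}$ according to the $j$th sign. This is a product measure that differs from $q$ only on the $\kappa$ hidden blocks. Thus $\KL(p\|q)\le\kappa\log2$.

At time $t_j$, let $\psi(y)\in\{\pm\}^j$ decode the first $j$ blocks by likelihood ratio tests. Each test has total error at most $\zeta$. Define
\[
 \tilde p_{t_j}(y):=2^jP_j(\psi(y))\,q_{t_j}(y).
\]
This is also a product over blocks. By Lemma~\ref{lem:code}, each hidden factor is within $\zeta$ in $L^1$ of the corresponding factor of $p_{t_j}$, and the other factors agree. Therefore
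\begin{equation}\label{eq:decoded}
 \|\tilde p_{t_j}-p_{t_j}\|_1\le(1+\zeta)^\kappa-1\le2\kappa\zeta .
\end{equation}

\medskip\noindent\textbf{Upper bound.} We simulate the energies of $P$. The first time a sign prefix $w_j$ is needed, draw its $j$ blocks from the corresponding measures and the other blocks from $q$. Let $y$ be the interpolant of this point at time $t_j$, and store
\[
 \hat P_j(w_j):=2^{-j}\,\hat p_{t_j}(y)/q_{t_j}(y).
\]
For uniform $w_j$, the point $y$ has law $q_{t_j}$. Moreover, $2^jP_j$ takes values in $[0,2^\kappa]$ and depends only on the hidden positions. So~\eqref{eq:decoded} gives
\[
 \E\|\hat P_j-P_j\|_1\le d^{-1}+2\kappa\zeta+2^\kappa\kappa\zeta\le2/d .
\]
Run Algorithm~\ref{alg} on signs with these energies and the uniform draft. On a binary alphabet, the exact leaf repair flips the last sign and needs no call. By Theorem~\ref{thm:main}(3), this run differs from the exact one with probability at most $8N\sum_j\E\|\hat P_j-P_j\|_1\le16N^2/d=o(1)$.

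Stop the run at ten times the $O(\log^2N)$ bound from part~(1), which adds error at most $0.1$. Given the resulting signs, draw the blocks and add the noise. The total error is below $1/4$ for large $d$.

\medskip\noindent\textbf{Lower bound.} Consider the following model. Its data-level density is $\tilde p_2$, and its other densities are exact. Its denoiser equals that of $q$, except that on block $j$ it is exact during $(t_{j-1},t_j]$.

We check its accuracy on a hidden block $j$, say with sign $+$. Let $K(t):=\KL(\mu^{j,+}_t\|q^j_t)\le\log2$. By Girsanov's theorem, the integrated mean squared difference of the two denoisers over a time interval is twice the increase of $K$. Dropping the index $j$ from the measures,
\begin{align*}
 K(t)&\le\chi^2(\mu_t^+\|q_t)\le\|\mu_t^+-q_t\|_1\le\zeta &&\text{at }t=t_{j-1},\\
 \log2-K(t)&=\int\mu_t^+\log\Big(1+\frac{\mu_t^-}{\mu_t^+}\Big)\le\int\sqrt{\mu_t^+\mu_t^-}\le\sqrt{2\zeta} &&\text{at }t=t_j .
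\end{align*}
The total integrated squared error is thus at most $C\kappa\sqrt\zeta$. Together with~\eqref{eq:decoded}, this shows that the model is $d^{-a}$-accurate for large $d$.

A denoiser reply can be computed from $q$ and one next-symbol law of $P$. A data-level energy at $y$ can be computed from $q$ and $P_N(\psi(y))$. Decoding the output of a successful sampler gives a string in the support of $P$ with probability at least $3/4-\kappa\zeta$. The proof of part~(1) shows that this takes $\Omega(N)=\Omega(d^{1/3}/\log d)$ expected calls.
\end{proof}

\end{document}
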